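# On the finite termination of algorithms with conjugate gradient storage for polyhedral problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient algorithm minimizes a convex quadratic in finitely many steps and keeps only a few vectors. We show that both properties can be retained when a maximum of $m$ unknown affine functions is added to the quadratic. We assume exact arithmetic, a subgradient routine which breaks ties in a fixed order, and a known lower bound on the objective. Ten vectors, together with $O(m^2)$ scalars kept between calls, suffice to find an exact minimizer. The number of subgradient calls is $O(m^4)$ from every starting point and $O(m^2)$ from almost every one, whatever the dimension and the conditioning. The order $m^2$ is optimal among deterministic methods which store at most $m/4$ vectors and handle them through linear combinations and scalar products. The main tool is a way of recording a whole bundle of subgradients in one straight line.

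## 1. Introduction

We study the non-differentiable problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\langle x,Hx\rangle+h(x), \tag{1.1}$$

where $H$ is symmetric positive semidefinite, possibly zero, and

$$h(x)=\max_{1\le i\le m} l_i(x),\qquad l_i(x)=\langle a_i,x\rangle+c_i. \tag{1.2}$$

The *pieces* $l_i$ are distinct and unknown. A *call* at $x$ returns $h(x)$ and the vector $a_i$, where $i$ is the least index attaining the maximum. It therefore reveals the affine function $l_i$, though not its index. The matrix $H$ is available through products with vectors.

If $m=1$ and $f$ is bounded below, the conjugate gradient algorithm of Hestenes and Stiefel (1952) solves (1.1) exactly. It stores four vectors, and it needs at most $\nu$ steps, where $\nu$ is the number of distinct positive eigenvalues of $H$. Neither the dimension nor the conditioning enters this bound.

Wolfe (1975) and Lemaréchal (1975) carried conjugate gradients over to non-differentiable functions. When their bundle of subgradients is compressed to two vectors, the direction is

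$$d_k=-Nr\{g_k,-\beta_kd_{k-1}\},\qquad \beta_k=1. \tag{1.3}$$

Here $g_k$ is a subgradient and $Nr\{a,b\}$ is the shortest vector in the segment $[a,b]$. Pytlak (1994) identified (1.3) with the Fletcher–Reeves algorithm for smooth functions and exact line searches, and he obtained other conjugate gradient algorithms by varying $\beta_k$. Bethke, Griewank and Walther (2023) analysed Wolfe's scheme for semismooth functions.

In these works finite termination is a property of the quadratic case. For (1.2) it is classically obtained by giving up the small storage. The cutting plane algorithm (Cheney and Goldstein (1959), Kelley (1960)) keeps every subgradient, and subgradient selection (Kiwiel (1985)) keeps about $n$ of them. Aggregation (Kiwiel (1983)) bounds the storage, but it guarantees convergence only in the limit. The linear rates of Lin and Zhang (2026) for piecewise smooth functions also make use of a bundle of retained cuts.

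This leaves two questions. Can an algorithm with the storage of conjugate gradients terminate on (1.1), within a number of steps which depends on neither the dimension nor the conditioning? If so, what does the small storage cost?

Let $r\le\min\{m,n+1\}$ be the largest number of affinely independent vectors among the $a_i$. We work in exact arithmetic and prove the following.

* From almost every starting point, any deterministic bundle algorithm for $h$ which is built from linear combinations and scalar products can be reproduced exactly with seven vectors (Theorem 1).
* If a lower bound on $f$ is known, (1.1) can be solved with ten vectors and $O(mr)$ stored scalars. This takes $O(mr)$ calls from almost every starting point and $O(mr^3)$ calls from every one (Theorem 2).
* For $H=0$, with a known lower bound and from almost every starting point, a minimizer can be reached with only $O(n)$ numbers in total. Here we give no bound on the number of calls and no stopping test (Theorem 3).
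* On problems with $H=0$ and $m=2n$, every deterministic algorithm of this kind which stores at most $n/2$ vectors needs at least $n^2/8$ calls in the worst case (Theorem 4). A full bundle needs at most $2n+1$.

The idea is to let the function itself store the bundle. Take $h(x)=\max_i x_i$ and the line $y(t)$ with coordinates $y_i(t)=2it-i^2$. A call at $y(j)$ returns the $j$th unit vector, so the two vectors which define the line give access to all $n$ gradients. We show that every polyhedral function has a line which displays an affine basis of its gradients, and that this line can be built from calls alone.

The construction borrows three classical devices: the passage from a face of a polytope to a larger face, as in Chand and Kapur (1970); the iteration of Dinkelbach (1967); and the visiting of vertices along a parametric line, as in Gass and Saaty (1955). We have not seen them used as a memory. Trade-offs between calls and memory measured in *bits* were proved by Marsden, Sharan, Sidford and Valiant (2022) and by Blanchard (2024). We count vectors instead, and we make no claim about bits or rounding errors.

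Section 2 gives the algorithm which builds the line. Section 3 applies it to general bundle algorithms, Section 4 proves finite termination, and Section 5 contains the lower bound.

Throughout, $\|\cdot\|$ is the Euclidean norm and $I(x)$ is the set of pieces which are *active* at $x$, that is, equal to $h(x)$ there. We write $q$ for the largest number of different pieces returned by calls along one straight line, so that $q\le m$.

## 2. An algorithm for recording subgradients

A *method with $M$ registers* holds $M$ vectors. Initially one of them is the starting point $x_0$ and the others are zero. The method may:

* compute the scalar product of two registers;
* overwrite a register by a linear combination of registers;
* make a call at the point held in a register, and write the subgradient into any register;
* multiply a register by $H$, if $H\ne0$.

Its coefficients and decisions are deterministic functions of the scalars obtained so far. The algorithms based on (1.3), with their line searches, are methods with a few registers. The usual bundle algorithms are methods with many registers.

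We shall use one elementary fact. Suppose that $x$ is a convex combination, with positive weights, of points $x^1,\dots,x^N$ which have an active piece in common. Then

$$I(x)=I(x^1)\cap\dots\cap I(x^N). \tag{2.1}$$

Indeed, the common piece and convexity show that $h(x)$ is the same combination of the values $h(x^i)$. A piece attains this value exactly when it is active at every $x^i$.

**DEFINITION** A *record of length $k$* consists of two vectors $p,w$ and two numbers $\pi,\omega$ with the following properties. For $j=1,\dots,k$ we have $\pi+j\omega>0$, and the calls at the collinear points

$$y_j=\frac{p+jw}{\pi+j\omega} \tag{2.2}$$

return pieces $s_1,\dots,s_k$ whose gradients $g_1,\dots,g_k$ are affinely independent. We denote the affine hull of these gradients by $A_k$.

An *anchor* of the record is a point $z$ at which $s_1,\dots,s_k$ are active and at which every active piece has its gradient in $A_k$.

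Each $g_j$ can be recovered with one call and one working register. Hence $k$ calls suffice to form any linear combination of the $g_j$, or to compute their scalar products with a given vector. The *initial record* at $x_0$ has length one and is given by $p=x_0$, $w=0$, $\pi=1$, $\omega=0$. With it we take $z=x_0$.

The following algorithm makes a record longer.

**ALGORITHM** Data: a record of length $k$ with an anchor $z$, and an affine function $l\le h$ whose gradient $a$ is not in $A_k$.

1. Let $v=a-\bar a$, where $\bar a$ is the point of $A_k$ nearest to $a$.

2. Set $t=2(h(z)-l(z))/\|v\|^2$. Call at $z+tv$ and let $e$ be the piece returned.

3. Find $\sigma$ such that $e(z+\sigma v)=s_1(z+\sigma v)$, and call at $z+\sigma v$. If $h>s_1$ at this point, replace $t$ by $\sigma$ and $e$ by the piece returned, and repeat Step 3. Otherwise set
$$z'=z+\sigma v,\qquad z''=z+\tfrac12(\sigma+t)v.$$

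4. Write $\bar p=p+(k+1)w$ and $\bar\pi=\pi+(k+1)\omega$. Set $\theta=|\bar\pi|+1$.

5. Call at
$$y(\theta)=\frac{\bar p+\theta z''}{\bar\pi+\theta}$$
and let $s$ be the piece returned. If $s(z'')<e(z'')$, increase $\theta$ so that $e(y(\theta))>s(y(\theta))$, and repeat Step 5.

6. Set $\beta=\theta(\sigma+t)/(2\sigma)$ and $\alpha=\beta-\theta$. Replace $p,w,\pi,\omega$ by
$$p+k\alpha z+\beta z',\qquad w-\alpha z,\qquad \pi+k\alpha+\beta,\qquad \omega-\alpha, \tag{2.3}$$
respectively. Then replace $z$ by $z'$.

**REMARK** Steps 2–6 need the registers $p,w,z,v,a$, one working register, and a bounded number of scalars. All their points are known combinations of $p,w,z,v$. A returned piece is therefore needed only through its value and the scalar products of its gradient with these four vectors. The slope of $s_1$ along $v$ is $\langle a,v\rangle-\|v\|^2$.

**LEMMA 1** Steps 2–6 make at most $2q$ calls and produce a record of length $k+1$. Its first $k$ pieces are $s_1,\dots,s_k$, and all its pieces are active at $z'$.

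*Proof.* The vector $v$ is non-zero and orthogonal to $A_k-A_k$, and $\langle a-g_1,v\rangle=\|v\|^2$. Since $z$ is an anchor,

$$\text{every piece of } I(z) \text{ coincides with } s_1 \text{ on the line } z+\mathbb Rv. \tag{2.4}$$

We have $l(z)<h(z)$, since otherwise $a\in\partial h(z)\subset A_k$. Thus $t>0$ in Step 2, and

$$l(z+tv)-s_1(z+tv)=h(z)-l(z)>0.$$

Consequently $e=h>s_1$ at $z+tv$ whenever Step 3 is entered. By (2.4), $e\notin I(z)$, and so $e(z)<s_1(z)$. Hence $\sigma$ is uniquely defined and lies in $(0,t)$.

On the segment $[z,z+\sigma v]$ we have $e\le s_1$, so this piece is never chosen as $e$ again. The successive pieces $e$ also differ from the piece returned at $z$. There are therefore at most $q-1$ of them, and Steps 2–3 make at most $q$ calls.

When Step 3 ends, $h(z')=s_1(z')=e(z')$. By (2.4), $I(z)\subset I(z')$. The piece $e$ is active at both $z'$ and $z+tv$, while no piece of $I(z)$ is active at $z+tv$. Now (2.1) gives

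$$e\in I(z'')\subset I(z')\setminus I(z). \tag{2.5}$$

In Step 5 the quantity $(\bar\pi+\theta)(e-s)(y(\theta))$ is an affine function of $\theta$ with slope $e(z'')-s(z'')$. If this slope is positive, the required increase of $\theta$ is possible, and $s$ is inactive at $y(\theta)$ from then on. The points $y(\theta)$ are collinear, so Step 5 ends after at most $q$ calls.

The final piece $s$ belongs to $I(z'')$. By (2.5) it is below $s_1$ at $z$ and equal to $s_1$ at $z'$. Its slope along $v$ therefore differs from that of $s_1$, and its gradient is not in $A_k$.

It remains to check (2.3). Since $t>\sigma>0$, we have $\alpha,\beta>0$ and $\beta z'-\alpha z=\theta z''$. In terms of the old data, the new points (2.2) are

$$y_j^+=\frac{(p+jw)+(k-j)\alpha z+\beta z'}{(\pi+j\omega)+(k-j)\alpha+\beta}.$$

For $j=k+1$ this is $y(\theta)$, where the call returns $s$. For $j\le k$ it is a convex combination of $y_j$, $z$ and $z'$, with positive weight on $y_j$. The piece $s_j$ is active at these three points, so (2.1) gives

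$$s_j\in I(y_j^+)\subset I(y_j).$$

As $s_j$ has the least index in $I(y_j)$, the call at $y_j^+$ returns it again. All the denominators are positive. □

To repeat the Algorithm we need $z'$ to be an anchor. This fails only for exceptional starting points.

**LEMMA 2** There is a finite union of hyperplanes $E(h)$ with the following property. Start from the initial record at $x_0\notin E(h)$ and apply the Algorithm repeatedly, each time with $a\in\{0,a_1,\dots,a_m\}$. Then the current point $z$ is always an anchor.

*Proof.* For pieces $s_1,\dots,s_k$ with affinely independent gradients, put

$$F_j=\{x:s_1(x)=\dots=s_j(x)\}.$$

Then $F_1=\mathbb R^n$, the direction space of $F_j$ is $(A_j-A_j)^\perp$, and $F_{j+1}$ is a hyperplane in $F_j$.

In the passage from length $j$ to length $j+1$, the vector $v$ is determined by $s_1,\dots,s_j$ and $a$. It is parallel to $F_j$ but not to $F_{j+1}$. The point $z'$ is the image of $z$ under the projection of $F_j$ onto $F_{j+1}$ along $v$.

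Thus at length $k$ we have $z=\Phi(x_0)$, where $\Phi$ is a composition of such projections and maps $\mathbb R^n$ affinely onto $F_k$. For $k=1$ it is the identity. Only finitely many maps $\Phi$ can be formed from the pieces and the admissible vectors $a$.

If $a_i\notin A_k$, then $l_i-s_1$ is not constant on $F_k$. Hence

$$\{x:(l_i-s_1)(\Phi(x))=0\} \tag{2.6}$$

is a hyperplane. Let $E(h)$ be the union of all the hyperplanes (2.6). If $x_0\notin E(h)$, no piece with gradient outside $A_k$ is active at $z$. Together with Lemma 1, this proves the assertion by induction on $k$. □

Two properties of (2.6) will be used in Section 5. Translating $h$ translates $E(h)$. The coefficients of the hyperplanes lie in the field generated by the $c_i$ and the coordinates of the $a_i$.

The two lemmas have a purely geometric consequence.

**LEMMA 3** Let $\varphi$ be a maximum of finitely many distinct affine functions on a Euclidean space, and suppose that $k$ of their gradients are affinely independent. Then $\varphi$ has a record of length $k$ such that exactly one piece is active at each $y_j$.

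*Proof.* Discard every piece which is parallel to a larger one. Choose a vector $\delta$ whose scalar products with the remaining gradients are distinct, and number the pieces in decreasing order of these products.

Start at a point outside $E(\varphi)$ and apply the Algorithm $k-1$ times. Each time take for $l$ a piece whose gradient is outside the current affine hull. By the choice of numbering, $s_j$ is the only piece active at $y_j+\varepsilon\delta$ for small $\varepsilon>0$. Replace $p$ and $w$ by $p+\varepsilon\pi\delta$ and $w+\varepsilon\omega\delta$. □

## 3. Bundle algorithms with seven vectors

In this section $H=0$. We show that a record can replace any amount of vector storage.

**THEOREM 1** For every method $\mathcal B$, with any number of registers, there is a method with seven registers which has the following property. Let $x_0\notin E(h)$, and suppose that $\mathcal B$ produces a point after $T$ calls. Then the new method produces the same point after at most

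$$(2r+1)T+r^2+2qr \tag{3.1}$$

calls. It does not need to know $m$, $r$ or $q$.

*Proof.* The registers are $x_0,p,w,z,v,a$ and a working register $u$. We maintain a record with an anchor, and the Gram matrix of $x_0,g_1,\dots,g_k$. Each vector of $\mathcal B$ is represented by its coefficients with respect to these vectors. Linear combinations and scalar products made by $\mathcal B$ then become scalar computations. The initial record costs one call.

Suppose that $\mathcal B$ makes a call. We assemble the point in $v$, using $k$ calls. We make the call there and put the subgradient in $a$. With $k$ further calls we compute the products $\langle a,g_j\rangle$. Together with $\|a\|^2$, they determine whether $a\in A_k$, and they give the coefficients of the point $\bar a$ of Step 1.

While $a\notin A_k$, we apply the Algorithm, taking for $l$ the piece just returned to $\mathcal B$. Lemma 2 allows this. Step 1 costs $k$ calls and the other steps cost at most $2q$. Afterwards we move $g_{k+1}$ from $u$ to $v$ and complete the Gram matrix with $k$ calls. The product $\langle a,g_{k+1}\rangle$ needs no call.

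The length of the record cannot exceed $r$, so eventually $a\in A_k$. We then have the coefficients of $a$, and $\mathcal B$ can proceed.

Assembling the final point costs at most $r$ calls. The total is at most

$$1+(2r+1)T+\sum_{k=1}^{r-1}(2k+2q)+r,$$

which does not exceed (3.1). □

Theorem 1 covers, for example, the algorithms of Wolfe and Lemaréchal with their full bundles. The number of pieces does not appear in (3.1). If $h$ is a sum of $K$ absolute values of affine functions and the routine takes $\operatorname{sign}0=1$, then each sign changes at most once along a line. Thus $q\le K+1$, although $m$ may be $2^K$.

## 4. The finitely terminating algorithm

We now return to (1.1). Let $H^+$ be the pseudoinverse of $H$, and let $P$ be the orthogonal projector onto its kernel.

For any vector $u$, conjugate gradients started at zero solve $Hy=Hu$ in at most $\nu$ steps and give $y=u-Pu$. A second run, on $Hy=u-Pu$, gives $H^+u$. Hence

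$$Pu \text{ and } H^+u \text{ cost at most } 2\nu+1 \text{ products with } H \text{ and four further registers.} \tag{4.1}$$

**THEOREM 2** Suppose that a real number $f_{\rm low}\le\inf f$ is given. There are two methods, each with ten registers and with $O(mr)$ scalars kept between calls, which behave as follows.

(i) For every $x_0\notin E(h)$, the first stops at a minimizer of $f$ after at most $8r(m+1)$ calls and $3(m+1)(2\nu+1)$ products with $H$.

(ii) For every $x_0$, the second stops at a minimizer of $f$ after $O(mr^3)$ calls and $O(mr(\nu+1))$ products with $H$.

The implied constants are absolute, and neither method needs to know $m$, $r$ or $\nu$.

*Proof.* Both methods carry out the following cutting plane iteration. Given a non-empty list $J$ of known pieces, put

$$\psi(x)=\tfrac12\langle x,Hx\rangle+\max_{i\in J}l_i(x).$$

Choose $x$ minimizing $\max\{f_{\rm low},\psi\}$, and call at $x$. If the piece returned is already in the list, then

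$$f(x)=\psi(x)\le\min\max\{f_{\rm low},\psi\}\le\inf f,$$

and we stop. Otherwise we add it to the list. Including the call which supplies the first piece, there are at most $m+1$ calls.

We claim that $x$ can be chosen in the form

$$x=H^+u+Pu',\qquad u,u'\in\operatorname{span}\{a_i:i\in J\}. \tag{4.2}$$

If $\psi$ is bounded below, it has a minimizer, because a feasible quadratic programme which is bounded below attains its infimum (Frank and Wolfe (1956)). At a minimizer, $-Hx$ is a convex combination of the $a_i$, $i\in J$. Replacing $Px$ by its orthogonal projection onto $\operatorname{span}\{Pa_i:i\in J\}$ does not change $\psi(x)$. This gives (4.2).

If $\psi$ is unbounded below, no convex combination of these $a_i$ lies in the range of $H$. Thus zero is not in the convex hull of the $Pa_i$. By separation there is a vector $d$ in their span with $\langle a_i,d\rangle<0$ for all $i\in J$. A large multiple of $d$ satisfies $\psi\le f_{\rm low}$ and has the form (4.2). The claim follows.

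Suppose now that the gradients of the listed pieces lie in $A_k$. We store their coefficients with respect to $g_1,\dots,g_k$ and their constant terms. We also store the three matrices

$$\langle g_i,g_j\rangle,\qquad \langle g_i,H^+g_j\rangle,\qquad \langle g_i,Pg_j\rangle. \tag{4.3}$$

These $O(mr)$ scalars determine $\psi$ at all points of the form (4.2). The coefficients of $u$ and $u'$ can therefore be found by a scalar computation. Assembling $x$ costs $2k$ calls and two applications of (4.1).

*Case (i).* We maintain the record exactly as in Theorem 1. Each iteration costs at most $3r+1$ calls, and lengthening the record costs at most $r^2+2qr$ calls in total. For each new $g_j$, the last two matrices in (4.3) are completed with one application of (4.1) and at most $r+1$ calls. Since $r,q\le m$, the total is at most

$$(3r+1)(m+1)+r^2+2qr+r(r+1)\le 8r(m+1).$$

There are at most $2(m+1)+r$ applications of (4.1). We make them only after the last returned gradient has been brought into $A_k$, when the register $a$ is free. Three registers beyond the seven of Theorem 1 are therefore enough.

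*Case (ii).* Here we keep a record without an anchor, beginning with the initial one. For the current record we compute (4.3) and run the cutting plane iteration from the list $\{s_1\}$. This takes $O(mr)$ calls. Either the iteration stops at a minimizer, or some call returns a piece $l$ with gradient $a\notin A_k$. In the second event we construct a record of length $k+1$ as follows.

Keep $a$ in a register and let

$$Z=\operatorname{span}\{g_1,\dots,g_k,a\}.$$

With the old record, $k$ calls suffice to assemble any point of $Z$, or to find the restriction to $Z$ of a returned piece. We keep a list of such restrictions, initially those of $s_1,\dots,s_k,l$. Let $\varphi$ be the maximum of the list. It is known through scalars, it satisfies $\varphi\le h$ on $Z$, and it has $k+1$ affinely independent gradients.

By a scalar computation, choose for $\varphi$ a record of length $k+1$ as in Lemma 3. Assemble its two vectors in spare registers, and make calls to $h$ at its $k+1$ points. Find the restriction to $Z$ of each piece returned. This round costs $O(r^2)$ calls and fits in eight registers.

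If one of the restrictions is not in the list, add it and repeat the round. Since $h$ has $m$ pieces, there are at most $m$ rounds.

In the last round every returned restriction is in the list. It is then active for $\varphi$ at the point of the call, so it is the unique piece prescribed by Lemma 3. The orthogonal projections onto $Z$ of the $k+1$ returned gradients are therefore affinely independent, and so are the gradients themselves. We have a record of length $k+1$ for $h$. We discard the old record and begin again.

There are at most $r$ records. Each accounts for $O(mr^2)$ calls and $O(m)$ applications of (4.1). □

If $H$ is positive definite, $\psi$ always has a minimizer and $f_{\rm low}$ is not needed. If $m=1$, the work consists of the conjugate gradient runs in (4.1).

**REMARK** Separate access to $H$ is unnecessary when $m$, or an upper bound to use in its place, is known. Suppose that the routine returns only $f(x)$ and $G(x)=Hx+a_i$, with the same rule for ties. For a given $v$, consider

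$$D_j=G((j+1)v)-G(jv),\qquad j=0,\dots,m-1.$$

The slopes along $v$ of the $m+1$ pieces involved are non-decreasing, so two consecutive ones are equal. These two pieces then coincide on the line, and by the rule for ties they are the same piece. Hence any $j$ which minimizes $\langle D_j,v\rangle$ gives $D_j=Hv$. A product with $H$, and so also a call to $h$, costs $O(m)$ evaluations of $f$ and $G$ and a bounded number of further registers.

The scalars in Theorem 2 are negligible when $n$ is large compared with $mr$. For $H=0$ we can dispense with almost all of them, at the price of the bound on the number of calls and of the stopping test. The argument combines the Algorithm with purification to a vertex, as used in linear programming (Kortanek and Zhu (1988)).

**THEOREM 3** Let $H=0$, and let a real number $f_{\rm low}\le\inf h$ be given. There is a method with ten registers and a bounded number of scalars, using only arithmetic operations and comparisons, with the following property. For every $x_0$ outside a countable union of hyperplanes, one of its registers holds a minimizer of $h$ after finitely many operations.

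*Proof.* Generate the sequence

$$x_j=x_{j-1}-a(x_{j-1})/j,\qquad j=1,2,\dots,$$

where $a(x)$ is the subgradient returned at $x$. The subgradients are bounded, the steps tend to zero and have a divergent sum, and $h$ attains its minimum. Hence $\inf_jh(x_j)=\min h$ (Shor (1985)). The differences $x_j-x_0$ belong to a countable set which does not depend on $x_0$. Outside a countable union of hyperplanes we therefore have $x_j\notin E(h)$ for all $j$.

For each $j\ge0$, start a new record at $x_j$ and apply the Algorithm with $l\equiv f_{\rm low}$ until $0\in A_k$. By Lemmas 1 and 2 this happens after at most $r-1$ applications. Here $-v$ is the shortest vector in $A_k$, the affine analogue of the operation $Nr$. Since $\langle g_1,v\rangle=-\|v\|^2$, every application decreases $h(z)$.

At the end $\sum_i\lambda_ig_i=0$ for unique numbers $\lambda_i$ with sum one. Thus

$$h(z)=\sum_i\lambda_is_i(z)=\sum_i\lambda_is_i(0),$$

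and this number belongs to a finite set determined by $h$. As $h(z)\le h(x_j)$, the point $z$ is a minimizer as soon as $h(x_j)$ is close enough to $\min h$.

It remains to perform Step 1 without a Gram matrix. We have $v=y-g_1$, where $y$ is the orthogonal projection of $g_1$ onto the range of

$$B=\sum_{i=2}^k(g_i-g_1)(g_i-g_1)^{\mathrm T}.$$

Conjugate gradients applied to $By=Bg_1$ from zero find $y$ in finitely many steps. Each product with $B$ takes one pass over the record. The test $0\in A_k$ is the test $v=0$.

The registers are $x_j,p,w,z$, one which holds first $g_1$ and then $v$, a working register, and four for conjugate gradients. □

## 5. A lower bound

Let $H=0$, $x_0=0$ and $m=2n$. With $n+2$ registers, the cutting plane iteration can store a basis of the returned gradients, and it stops after at most $2n+1$ calls. With ten registers, Theorem 2(i) gives $O(n^2)$ calls when $0\notin E(h)$. We show that this loss is unavoidable, even with $n/2$ registers.

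The proof uses a resisting oracle in the manner of Nemirovsky and Yudin (1983). As in Marsden *et al.* (2022), the method is forced to ask repeatedly for information which it has already seen.

**THEOREM 4** Let $1\le M<n$ and $H=0$. For every method with $M$ registers there is a function $h$ on $\mathbb R^n$, with $2n$ pieces, $\min h=0$ and $0\notin E(h)$, for which the following holds. If the method starts at $x_0=0$, no register holds a minimizer until at least

$$N=n+\tfrac12(n-M)(n-M-1) \tag{5.1}$$

calls have been made.

*Proof.* Let $e_1,\dots,e_n$ be the unit vectors and $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. We construct

$$\rho_j(x)=\varepsilon_j(\langle u_j,x\rangle-b_j),\qquad u_j=e_j+\kappa_j,\qquad \kappa_j\in V_{j-1},\quad \varepsilon_j>0.$$

Put $h_0=0$, $h_j=\max_{i\le j}|\rho_i|$ and $h=h_n$. The pieces are numbered in the order $\rho_1,-\rho_1,\rho_2,-\rho_2,\dots$.

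The function $h_j$ has exactly one zero $x^j$ in $V_j$. With $x^0=0$, it is given by

$$x^j=x^{j-1}+\sigma_je_j=(x^{j-1}-\sigma_j\kappa_j)+\sigma_ju_j,\qquad \sigma_j=b_j-\langle\kappa_j,x^{j-1}\rangle. \tag{5.2}$$

On $V_j$, the value $h_j(x)$ is a norm of $x-x^j$.

We divide the run into stages. At the *opening call* of stage $j$ we fix $\rho_j$ and a threshold $\eta_j>0$. The calls of this stage are answered according to $h_j$, so all registers remain in $V_j$. Stage 1 opens at the first call. For $j<n$, stage $j+1$ opens at the first later call whose point satisfies $h_j<\eta_j$.

Consider the opening call of stage $j$, at a point $y$. We shall have arranged that $h_{j-1}(y)$ is smaller than all values returned so far. Let $S\subset V_{j-1}$ be the span of the registers just before this call. Consider the finitely many subspaces

$$W=S+\operatorname{span}\{u_i:i\in Q\},\qquad Q\subset\{1,\dots,j-1\},\quad |Q|<j-1-M. \tag{5.3}$$

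Each is a proper subspace of $V_{j-1}$. We make three choices.

First, take $\kappa_j\in V_{j-1}$ outside all the subspaces (5.3).

Second, take a number $\tau$ which exceeds $h_{j-1}(y)$ and is smaller than all earlier values. If $\varepsilon_j$ is small and $\varepsilon_jb_j$ is near $\tau$, then $|\rho_j|$ lies strictly between the same bounds at $y$ and at the points of all earlier calls. The earlier answers then remain correct, and the opening call returns a multiple of $u_j$.

For each $W$, at most one value of $\sigma_j$ puts $x^{j-1}-\sigma_j\kappa_j$ in $W$. Choose $b_j$ so that $\sigma_j$ avoids these values and zero. Since $u_j\notin V_{j-1}$, (5.2) shows that

$$x^j\notin W+\operatorname{span}\{u_j\}\qquad\text{for every } W \text{ in (5.3)}. \tag{5.4}$$

Third, $h_j$ has a positive minimum on each subspace in (5.4). Take $\eta_j>0$ smaller than these minima and than all values returned so far, including the value at $y$. This ensures the property required at the next opening call.

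As long as fewer than $j-1-M$ calls have followed the opening call of stage $j$, all registers lie in one of the subspaces in (5.4). During that time the next stage cannot open, and if $j=n$ no register holds $x^n$. Before stage $n$, all registers lie in $V_{n-1}$, which does not contain $x^n$. Thus the number of calls needed to obtain the unique minimizer $x^n$ is at least

$$\sum_{j=1}^n\bigl(1+\max\{0,j-1-M\}\bigr)=N.$$

We follow the run until it stops or has made $N-1$ calls. If some stages have not opened by then, we choose the remaining $\kappa_j,b_j$ with $\sigma_j\ne0$. We take the remaining $\varepsilon_j$ so small that no answer changes. This is possible because all returned values are positive.

Finally we arrange that $0\notin E(h)$. Every parameter was chosen from a non-empty open set, given the earlier ones. We may therefore keep the coordinates of the $\kappa_j$ in $V_{j-1}$, the $\varepsilon_j$ and the $b_j$ algebraically independent over the rationals. Let $\mathbb K$ be the field generated by the first two groups.

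We have $h(x)=h^\circ(x-x^n)$, where $h^\circ(x)=\max_j\varepsilon_j|\langle u_j,x\rangle|$. The hyperplanes of $E(h^\circ)$ have coefficients in $\mathbb K$. The vector $x^n$ is the image of $(b_1,\dots,b_n)$ under an invertible matrix over $\mathbb K$, so $-x^n$ lies on none of them. Hence $0\notin E(h)$. □

For $M\le n/2$, (5.1) is at least $n^2/8$. Consider the functions with $2n$ pieces and minimum value zero, with starting points outside $E(h)$. On this class, Theorems 2 and 4 show that the best worst-case number of calls has order $n^2$ for every $M$ between $10$ and $n/2$. Up to a constant factor, ten vectors do as well as $n/2$.

All these results concern exact arithmetic. The points of a record may lie very close to one another, and we have neither analysed rounding errors nor made numerical tests. The proofs also use the fact that all pieces of $f$ have the same Hessian. We leave open whether a bounded number of vectors gives a polynomial bound for general convex piecewise quadratic functions.
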